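\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Alg}{\mathfrak{A}}

\title{Aumann Plausibility Without a\\ Common Predictive Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which prior sets are preserved by conditional Gamma-minimax analysis when the data can distinguish between the priors. Lim (2026) calls such sets Aumann plausible and characterizes them when all priors share one predictive distribution and the parameter space is compact. We remove both assumptions. A prior set is Aumann plausible if and only if it is rectangular across identified sets and its reduced form is Aumann plausible. Under a strictly positive likelihood, the reduced form must be a single prior, the set of all priors on some set, or an interval of priors on two points. When the reduced-form space is finite, we classify the plausible sets for every likelihood, including those with zeros.
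\end{abstract}

\section{Introduction}

A Bayesian's posteriors average to her prior. A decision maker (DM) with a set of priors has no such guarantee. If she uses the conditional $\Gamma$-minimax criterion, she may rely on a different prior after each observation, and the resulting posteriors can average to a belief that she had excluded. \citet{Lim} calls a prior set \emph{Aumann plausible} when this cannot happen. The main theorem of that paper shows that plausibility is equivalent to \emph{partially identified ambiguity}: there is one prior over the reduced-form parameter, and conditional beliefs vary independently across identified sets.

That theorem assumes \emph{consistency}, meaning that all priors induce the same distribution of the data. Consistency fails for the usual $\epsilon$-contamination classes, for divergence neighborhoods, and for the set of all priors. Yet the question of whether conditioning preserves the prior set is equally meaningful for these specifications. We study it without consistency and without compactness of the parameter space.

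Our first result splits the problem in two. Plausibility holds if and only if conditional beliefs can be recombined freely across identified sets and the set of reduced-form priors is itself plausible (Theorem~\ref{thm:reduction}). Lim's theorem is the consistent case.

Our main result solves the reduced-form problem for all strictly positive likelihoods (Theorem~\ref{thm:main}). Apart from an exception involving only two reduced-form values, the DM must either hold a single reduced-form prior or know nothing beyond a set that contains the reduced-form parameter. No intermediate degree of ambiguity is plausible, however weak or strong the data.

Zeros in the likelihood create further possibilities. We find all of them when there are finitely many reduced-form values (Theorem~\ref{thm:finite}). They are assembled recursively from three types of component, one of which arises from missing observations.

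\subsection{Related Literature}

The closest work is \citet{Lim}, whose December 2026 revision adds a behavioral foundation for plausibility and retains consistency. Partially identified ambiguity extends the specification of \citet{GK}. Our definition of plausibility uses the rectangular hull of \citet{ES}, which Lim's Appendix A writes down without assuming consistency. \citet{GH}, \citet{LP} and \citet{Yanc} study other aspects of the conflict between ex ante and conditional evaluation. \citet{Ellis} shows that dynamic consistency with respect to several information structures can eliminate ambiguity. Plausibility asks for less than dynamic consistency, since it constrains only the parameter marginal of the rectangular hull.

The proofs borrow several ideas. Lim studies the weight functions under which mixtures of priors remain in the prior set. Without consistency these mixtures need not have mass one, so we study operators on tangent cones instead. Lemma~\ref{lem:algebra} adapts the commutativity of the ideal center of an ordered vector space \citep{Wils}. Lemma~\ref{lem:member} combines reverse information projection \citep{CM} with the variational principle of \citet{Ekeland}. The construction of random sets in Lemma~\ref{lem:rep} follows \citet{HU} and Lim. Our clusters are modeled on the modular decomposition of graphs \citep{Gallai}.

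Section~\ref{sec:example} gives examples and Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} states the results, Section~\ref{sec:discussion} applies them, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Motivating Example}\label{sec:example}

\subsection{A Noisy Observation}

The DM sees one Bernoulli trial with success probability $\phi\in\{\frac14,\frac12,\frac34\}$. Suppose she admits every prior that gives each value probability at least $\frac16$. After a success, the prior $(\frac16,\frac16,\frac23)$ gives $\phi=\frac12$ posterior probability $\frac2{15}$. After a failure, the prior $(\frac23,\frac16,\frac16)$ does the same. Since $\frac2{15}<\frac16$, every average of these posteriors lies outside her prior set. This is a one-sided form of dilation \citep{SW}.

Disagreement about the data does not by itself cause the failure. The set of all priors is plainly plausible. So is any closed interval of priors on $\{\frac14,\frac34\}$. Theorem~\ref{thm:main} shows that the only plausible sets in this example are points, intervals on an edge of the simplex, and the whole simplex.

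\subsection{A Missing Observation}\label{sec:missing}

Now let $\phi\in\{1,2,3\}$ be observed exactly, except that the record is lost with probability $1/(\phi+1)$. The set of priors satisfying
\[
\rho(1)\le\rho(2)+\tfrac13\rho(3)
\]
is plausible, although it has none of the three forms above. The reason is that all priors on its bounding line give $1/(\phi-\frac32)$ the same posterior mean, $-\frac25$, when the record is lost. Theorem~\ref{thm:finite} identifies all restrictions of this kind.

\section{Model}\label{sec:model}

\subsection{Preliminaries}

The parameter space $\Theta$ and data space $Y$ are Borel subsets of Euclidean spaces. Spaces $\Delta(\cdot)$ of probability measures carry the weak topology. We write $\pi(f)=\int f\,d\pi$ and use $\|\cdot\|$ for the total variation norm.

As in \citet{Lim}, the map $\varphi(\theta)=\ell(\cdot\mid\theta)\in\Delta(Y)$ is continuous, and its values are dominated by a $\sigma$-finite measure $dy$. The reduced-form space is $\Phi=\varphi(\Theta)$. Let $\Delta(\phi)$ be the set of probabilities on the identified set $\varphi^{-1}(\phi)$. We regard functions on $\Phi$ as functions on $\Theta$, and fix a finite, jointly Borel density $\ell_y(\phi)$.

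A prior $\pi$ has reduced form $\rho^\pi=\pi\circ\varphi^{-1}$ and predictive distribution $\mu_\pi(dy)=\pi(\ell_y)\,dy$. Its posterior $\pi_y=\ell_y\pi/\pi(\ell_y)$ is defined when $0<\pi(\ell_y)<\infty$. Throughout, $\Pi\subseteq\Delta(\Theta)$ is nonempty, closed and convex, and
\[
R=\{\rho^\pi:\pi\in\Pi\}.
\]
By Hahn--Banach separation, $\Pi$ contains every measurable mixture of its members.

\subsection{Aumann Plausibility}

Let $\bP_Y(y)$ be the set of posteriors $\pi_y$, $\pi\in\Pi$, that are defined at $y$. The Aumann expectation $\E_\mu[\bP_Y]$ consists of the averages $\int q_y\,\mu(dy)$ of measurable kernels with $q_y\in\bP_Y(y)$ for $\mu$-almost every $y$.

\begin{definition}[Aumann Plausibility]
The set $\Pi$ is Aumann plausible, or simply plausible, if
\[
\bigcup_{\pi\in\Pi}\E_{\mu_\pi}[\bP_Y]=\Pi .
\]
\end{definition}

The left side is the parameter marginal of the rectangular hull that represents conditional $\Gamma$-minimax ex ante. It always contains $\Pi$. If $\Pi$ is \emph{consistent}, so that $\mu_\pi$ does not depend on $\pi\in\Pi$, this is Lim's definition. The same definition applies to $R$, with $\Phi$ as the parameter space.

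\subsection{Rectangularity Across Identified Sets}

\begin{definition}[$\Phi$-Rectangularity]
The set $\Pi$ is $\Phi$-rectangular if it contains every finite sum $\eta=\sum_ja_j\sigma_j$ such that $\sigma_j\in\Pi$, each $a_j:\Phi\to[0,\infty)$ is Borel, and $\rho^\eta\in R$.
\end{definition}

To connect this property with random sets, consider representations
\begin{equation}\label{eq:rep}
\Pi=\bigcup_{\rho\in R}\E_\rho[\bP_\Phi],
\end{equation}
where $\bP_\Phi$ has a Borel graph and closed convex, possibly empty, values $\bP_\Phi(\phi)\subseteq\Delta(\phi)$. A \emph{partially identified} set is one that satisfies \eqref{eq:rep} with $R$ a singleton.

\begin{lemma}\label{lem:rep}
If \eqref{eq:rep} holds, then $\Pi$ is $\Phi$-rectangular. If $\Pi$ is $\Phi$-rectangular, then $R$ is closed in total variation, and \eqref{eq:rep} holds whenever some member of $R$ dominates all the others.
\end{lemma}
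\begin{proof}See Appendix~\ref{pf:rep}.\end{proof}

\section{Theoretical Results}\label{sec:results}

\subsection{Reduction to the Identified Model}

Our first theorem places no further restriction on the likelihood.

\begin{theorem}\label{thm:reduction}
The following are equivalent:
\begin{enumerate}
\item $\Pi$ is Aumann plausible.
\item $\Pi$ is $\Phi$-rectangular and $R$ is Aumann plausible.
\end{enumerate}
If $\Pi$ is consistent, these conditions hold if and only if $\Pi$ is partially identified.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:reduction}.\end{proof}

For compact $\Theta$, the last sentence is Theorem 1 of \citet{Lim}. The equivalence shows that the independence of conditional beliefs across identified sets is forced by plausibility alone. It remains to determine which sets $R$ can occur.

\subsection{Main Characterization}

\begin{theorem}\label{thm:main}
Suppose $\ell_y(\phi)>0$ for all $y$ and $\phi$. Then $\Pi$ is Aumann plausible if and only if it has a representation \eqref{eq:rep} and at least one of the following holds:
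\begin{enumerate}
\item[(i)] $R$ is a singleton.
\item[(ii)] $R=\{\rho\in\Delta(\Phi):\rho(S)=1\}$ for an analytic set $S\subseteq\Phi$.
\item[(iii)] All members of $R$ are concentrated on the same two points.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

The hypothesis covers Gaussian experiments and, more generally, exponential families. In case (ii), the worst case over reduced forms is Wald's worst case over $S$. In particular, suppose $R$ contains no point mass and is not confined to two points. Then plausibility is equivalent to partial identification, and consistency follows from it.

The proof examines the cone of directions in which a prior can move within $\Pi$. Plausibility makes this cone invariant under a family of operators that sum to the identity. Such operators must commute on the cone, modulo the directions in which movement is possible both ways. With three or more reduced-form values, however, they act irreducibly on reduced-form directions. The cone therefore contains all of these directions or none.

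\subsection{Likelihoods with Zeros}

Let $\Phi$ be finite; $\Theta$ and $Y$ remain general. By Theorem~\ref{thm:reduction} and Lemma~\ref{lem:rep}, it suffices to classify the plausible closed convex sets $R$. After deleting values that every prior excludes, we may assume that $R$ has a member with full support.

We call data realizations \emph{signals} and write $S_y=\{\phi:\ell_y(\phi)>0\}$. After discarding signals that occur with probability zero, every $S_y$ is nonempty, and every pattern of support and level sets that occurs does so with positive measure. A signal is \emph{informative} if $\ell_y$ is not constant on $\Phi$. Link two values if both lie in the support of an informative signal, and call the experiment \emph{connected} if the resulting graph is connected.

\begin{definition}[Cluster]
A nonempty set $C\subseteq\Phi$ is a cluster if, for every $y$, either $S_y\subseteq C$ or $\ell_y$ is constant on $C$.
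\end{definition}

For $|\Phi|\ge2$, define the \emph{blocks} $C_1,\dots,C_k$ to be the maximal proper clusters if the experiment is connected, and the components of the graph otherwise. We show in the proof that the blocks always partition $\Phi$ into clusters.

Signals with $S_y\subseteq C_j$ are \emph{inner} to $C_j$. Signals inner to no block are \emph{outer}, and they take a constant value $\ell_y(j)$ on each $C_j$. Hence the signals inner to $C_j$ have the same total probability $\kappa_j$ at every $\phi\in C_j$, and $\kappa_j>0$ if $|C_j|\ge2$. In that case the densities $\ell_y/\kappa_j$ define the \emph{inner experiment} on $C_j$.

Finally, the experiment is of \emph{censoring type} if the blocks can be ordered and assigned numbers $u_1<\dots<u_k$ so that almost every outer signal is strictly positive and satisfies
\[
1/\ell_y(j)=\alpha_y+\beta_yu_j,\qquad j=1,\dots,k,
\]
for some $\alpha_y,\beta_y\in\mathbb R$.

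\begin{theorem}\label{thm:finite}
Suppose $2\le|\Phi|<\infty$, and let $R\subseteq\Delta(\Phi)$ be closed and convex with a full-support member. Then $R$ is Aumann plausible if and only if
\begin{equation}\label{eq:product}
R=\Big\{\sum_{j=1}^kp_j\rho_j:\ p\in R_0,\ \rho_j\in R_j\Big\}
\end{equation}
for closed convex sets $R_0\subseteq\Delta(\{1,\dots,k\})$ and $R_j\subseteq\Delta(C_j)$, where $R_j$ is plausible in the inner experiment whenever $|C_j|\ge2$, and $R_0$ is as follows:
\begin{enumerate}
\item[(a)] If the experiment is disconnected, $R_0$ is unrestricted.
\item[(b)] If it is connected and of censoring type, $R_0$ is cut out of the simplex by a family of inequalities, each of the form
\[
\sum_j\frac{p_j}{u_j-s}\ge0\quad\text{or}\quad\sum_j\frac{p_j}{u_j-s}\le0,
\qquad s\in(u_1,u_k)\setminus\{u_1,\dots,u_k\}.
\]
\item[(c)] Otherwise, $R_0$ is a singleton or the whole simplex.
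\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:finite}.\end{proof}

Each block is smaller than $\Phi$, so repeated use of the theorem lists every plausible set. In case (b), a full-support $p$ gives the function $s\mapsto\sum_jp_j/(u_j-s)$ one root between each pair of consecutive $u_j$, and the inequalities bound these roots separately. The roots are the classical elliptic coordinates of $\sqrt p$ on the sphere. The example of Section~\ref{sec:missing} has $u=(1,2,3)$ and $s=\frac32$.

\section{Discussion}\label{sec:discussion}

\subsection{Independence from the Experiment}

The conditions of Theorem~\ref{thm:main} do not involve the precision of the data.

\begin{corollary}\label{cor:same}
Two strictly positive likelihoods with the same identified sets have the same plausible prior sets.
\end{corollary}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

For such likelihoods, a prior set is therefore plausible for one observation if and only if it is plausible for an independent sample of any given size. Collecting more data cannot restore plausibility.

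\subsection{Implications for Robust Bayesian Analysis}

Suppose the likelihood is strictly positive, and let $\bar\pi$ be a benchmark prior with reduced form $\bar\rho$.

\paragraph{KL-Neighborhoods} \citet{Lim} argues against the unconditional neighborhood $\{\pi:D_{KL}(\pi\|\bar\pi)\le\lambda\}$. This set is generally inconsistent, so it falls outside the hypotheses of that paper's theorem. Theorem~\ref{thm:main} shows that it is implausible whenever $0<\lambda<\infty$ and $\bar\rho$ has infinite support. Cases (i) and (iii) fail because $R$ contains $\bar\rho$ and its small tilts. Case (ii) would require $\bar\rho(\{\phi\})\ge e^{-\lambda}$ for $\bar\rho$-almost every $\phi$, which forces finite support.

\paragraph{$\epsilon$-Contamination} If $|\Phi|\ge3$, the class $(1-\epsilon)\bar\pi+\epsilon\Delta(\Theta)$ is plausible only for $\epsilon\in\{0,1\}$. For intermediate $\epsilon$, cases (i) and (iii) clearly fail, and (ii) fails because $R$ contains at most one point mass.

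\section{Conclusion}\label{sec:conclusion}

Aumann plausibility can be characterized without a common predictive distribution. It always requires rectangularity across identified sets. We have listed the possible reduced forms when the likelihood is strictly positive and when the reduced-form space is finite. For an infinite reduced-form space and a likelihood with zeros, Theorem~\ref{thm:reduction} still applies, but we do not give an explicit list.

\appendix
\numberwithin{lemma}{section}

\section{Tangent Cones}

Fix $\tau\in\Pi$. Let $H$ be the real Hilbert space of mean-zero functions in $L^2(\tau)$. The \emph{tangent cone} $T=T(\tau)$ is the closed convex cone generated by $\{g\in H:(1+g)\tau\in\Pi\}$. The first lemma turns information about tangent cones into membership in $\Pi$.

\begin{lemma}\label{lem:member}
Let $\eta\in\Delta(\Theta)$ satisfy $\eta\le C\sigma$ for some $\sigma\in\Pi$ and $C<\infty$. Suppose $d\eta/d\tau-1\in T(\tau)$ for every $\tau\in\Pi$ such that $\eta\ll\tau$ and $d\eta/d\tau\in L^2(\tau)$. Then $\eta\in\Pi$.
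\end{lemma}
\begin{proof}
The function $J(\tau)=D_{KL}(\eta\|\tau)$ is nonnegative and lower semicontinuous on the complete metric space $(\Pi,\|\cdot\|)$, and $J(\sigma)<\infty$. For $\epsilon>0$, Ekeland's variational principle gives $\tau\in\Pi$ with $J(\tau)<\infty$ and $J(\tau')\ge J(\tau)-\epsilon\|\tau'-\tau\|$ for all $\tau'\in\Pi$. Put $r=d\eta/d\tau$.

For $\pi\in\Pi$, let $s$ be the density of the part of $\pi$ that is absolutely continuous with respect to $\tau$. Taking $\tau'=(1-t)\tau+t\pi$ yields
\[
\int t^{-1}\log\big(1+t(s-1)\big)\,d\eta\le\epsilon\|\pi-\tau\|.
\]
For $t\le\frac12$ the integrand is bounded below, and it increases to $s-1$ as $t\downarrow0$. Thus
\begin{equation}\label{eq:foc}
\tau\big(r(s-1)\big)\le\epsilon\|\pi-\tau\|.
\end{equation}
For $\pi=\sigma$ we have $r\le Cs$, so $\tau(r^2)\le C(1+2\epsilon)$. The hypothesis now gives $r-1\in T$.

By \eqref{eq:foc}, $\langle r-1,g\rangle\le\epsilon\|g\|_2$ for the generators of $T$. They form a convex set, so the inequality extends to $T$ by scaling and continuity. Taking $g=r-1$ gives $\|\eta-\tau\|\le\|r-1\|_2\le\epsilon$. Since $\epsilon$ is arbitrary, $\eta\in\Pi$.
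\end{proof}

Let $(\theta,Y)$ have law $\tau(d\theta)\ell(dy\mid\theta)$, and write $\hat g(Y)=\E[g(\theta)\mid Y]$. For Borel $B\subseteq Y$, define operators on $H$ by
\[
Kg=\E[\hat g(Y)\mid\theta],\qquad A_Bg=\E\big[\1_B(Y)\big(g(\theta)-\hat g(Y)\big)\mid\theta\big].
\]
They are bounded and self-adjoint, since
\begin{equation}\label{eq:forms}
\langle Kg,h\rangle=\E[\hat g\hat h],\qquad
\langle A_Bg,h\rangle=\int_B\operatorname{Cov}_{\tau_y}(g,h)\,\mu_\tau(dy).
\end{equation}
Moreover, $A_B+A_{B^c}+K=I$. Let $\Alg$ be the algebra generated by $I$ and the $A_B$. A subspace is \emph{invariant} if every $A_B$ maps it into itself. A closed invariant subspace $G$ is \emph{irreducible} if its only closed invariant subspaces are $\{0\}$ and $G$.

Call an operator $W$ \emph{admissible} if both $W$ and $I-W$ map $T$ into $T$. Admissibility is preserved under strong limits. It is also preserved under products, because $I-WW'=(I-W)+W(I-W')$.

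\begin{lemma}\label{lem:invariant}
If $\Pi$ is plausible, every $A_B$ is admissible.
\end{lemma}
\begin{proof}
Let $\sigma=(1+g)\tau\in\Pi$ with $g\in H$. The average $\int\tau_y\,\mu_\sigma(dy)$ belongs to $\Pi$ and has $\tau$-density $1+Kg$. Hence $Kg\in T$.

For $0<t<1$, select the posterior of $(1+tg)\tau$ on $B$ and the posterior of $\tau$ off $B$. The $\mu_\tau$-average belongs to $\Pi$ and has density
\[
1+t\,\E\left[\1_B(Y)\frac{g(\theta)-\hat g(Y)}{1+t\hat g(Y)}\ \Big|\ \theta\right].
\]
Since $\hat g\ge-1$, the conditional expectation converges in $L^2$ to $A_Bg$ as $t\downarrow0$. So $A_Bg\in T$. Finally, $I-A_B=A_{B^c}+K$.
\end{proof}

\begin{lemma}\label{lem:algebra}
Suppose $\Pi$ is plausible.
\begin{enumerate}
\item[(a)] $X^2T\subseteq T$ for every $X\in\Alg$.
\item[(b)] The orthogonal projection onto the common kernel of any family in $\Alg$ is admissible.
\item[(c)] If $G$ is irreducible and $\dim G\ge2$, then $T\cap G$ equals $\{0\}$ or $G$.
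\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider the operators $X$ such that both $cI\pm X$ preserve $T$ for some $c>0$. They form a vector space containing $I$ and the $A_B$. They are closed under products, since
\[
2(cc'I\pm XX')=(cI+X)(c'I\pm X')+(cI-X)(c'I\mp X').
\]
So for each $X\in\Alg$, some $W=(I+X/c)/2$ is admissible. The operator
\[
\sum_{i=0}^n\Big(\frac{2i}n-1\Big)^2\binom niW^i(I-W)^{n-i}=\frac{X^2}{c^2}+\frac4nW(I-W)
\]
preserves $T$. Let $n\to\infty$.

(b) A self-adjoint positive semidefinite $X\in\Alg$ is a norm limit of squares of polynomials in $X$, so it preserves $T$. Since $H$ is separable, the common kernel is that of a sequence $X_n\in\Alg$ of norm at most one. The operator $S=\sum_{n\ge1}2^{-n}X_n^*X_n$ is then admissible. So are the powers $(I-S)^m$, which converge strongly to the required projection.

(c) The subspace $L=T\cap(-T)\cap G$ is closed and invariant. If $L=G$ we are done, so suppose $L=\{0\}$. Let $Z=A_BA_{B'}-A_{B'}A_B$. Both $Z^2$ and $-Z^2=Z^*Z$ preserve $T$. For $g\in T\cap G$ it follows that $Z^*Zg\in L$, so $Zg=0$.

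If $T\cap G\ne\{0\}$, its closed span is $G$, and the $A_B$ commute on $G$. Their spectral subspaces in $G$ are then invariant, so each $A_B$ is a scalar on $G$. This contradicts irreducibility, because $\dim G\ge2$.
\end{proof}

Write $Eg=\E_\tau[g\mid\varphi]$ and $F=\{g\in H:Eg=0\}$.

\begin{lemma}\label{lem:fiber}
We have $F=\bigcap_{X\in\Alg}\ker(KX)$. If $\Pi$ is plausible and $g\in T$, then $Eg\in T$, and $a(g-Eg)\in T$ for every bounded Borel $a:\Phi\to[0,\infty)$.
\end{lemma}
\begin{proof}
By \eqref{eq:forms}, $Kg=0$ if and only if $\hat g=0$. In that case $A_Bg=w_Bg$, where $w_B=\ell(B\mid\cdot)$. Every $g\in F$ has $\hat g=0$, so $F$ is invariant and lies in the common kernel. Conversely, the common kernel is invariant and lies in $\ker K$. Its members therefore still have mean zero after multiplication by any polynomial in the $w_B$. These functions generate $\sigma(\varphi)$, so the common kernel lies in $F$.

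By Lemma~\ref{lem:algebra}(b), both $Eg$ and $g-Eg$ belong to $T$. Choose uniformly bounded polynomials $p_n$ in the $w_B$ that converge almost surely to $\sqrt a$. Multiplication by $p_n$ agrees on $F$ with an element of $\Alg$. Lemma~\ref{lem:algebra}(a) gives $p_n^2(g-Eg)\in T$, and we let $n\to\infty$.
\end{proof}

\section{Omitted Proofs}

We use the Jankov--von Neumann theorem \citep[Theorem 18.1]{Kechris}: a Borel subset of a product of standard Borel spaces has a universally measurable selection over its projection. For a given probability measure, the selection agrees almost everywhere with a Borel map.

\subsection{Proof of Lemma~\ref{lem:rep}}\label{pf:rep}

Assume \eqref{eq:rep}, and let $\eta=\sum_ja_j\sigma_j$ with $\rho^\eta\in R$. The conditional of $\eta$ given $\phi$ is a convex combination of the conditionals of the $\sigma_j$, with weights $d(a_j\rho^{\sigma_j})/d\rho^\eta$. It therefore lies in $\bP_\Phi(\phi)$ almost surely, and $\eta\in\Pi$.

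Now let $\Pi$ be $\Phi$-rectangular. Suppose $\sigma_n\in\Pi$ and $\|\rho^{\sigma_n}-\rho\|\to0$. Put $\sigma=\sum_n2^{-n}\sigma_n$. The priors $(d\rho^{\sigma_n}/d\rho^\sigma)\sigma$ belong to $\Pi$ and converge in norm to a prior with reduced form $\rho$. Thus $R$ is closed in total variation.

Suppose $\bar\rho=\rho^{\bar\pi}$, with $\bar\pi\in\Pi$, dominates $R$. Let $\mathcal Q$ be the set of kernels $q$ with $q(\phi)\in\Delta(\phi)$ almost surely and $\int q\,d\bar\rho\in\Pi$. This set is nonempty and convex. It is closed under pasting on Borel sets and under almost sure weak convergence.

Choose a countable family $\{q^n\}\subseteq\mathcal Q$ that is dense for convergence in $\bar\rho$-probability and closed under rational convex combinations. Let $\bP_\Phi(\phi)$ be the closure of $\{q^n(\phi)\}$, or the empty set on the null set where some $q^n(\phi)\notin\Delta(\phi)$. Every member of $\mathcal Q$ is a selection of $\bP_\Phi$, as it is an almost sure limit of a sequence from $\{q^n\}$. Conversely, a selection $q$ is the almost sure limit of the finite pastings that choose the nearest of $q^1(\phi),\dots,q^n(\phi)$ to $q(\phi)$. Hence $\E_{\bar\rho}[\bP_\Phi]=\{\pi\in\Pi:\rho^\pi=\bar\rho\}$.

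Let $\rho\in R$ and $a=d\rho/d\bar\rho$. A $\rho$-selection extends to a $\bar\rho$-selection $q$, and $\int q\,d\rho=a\int q\,d\bar\rho\in\Pi$. Conversely, if $\pi\in\Pi$ has reduced form $\rho$, then $a^{-1}\1_{\{a>0\}}\pi+\1_{\{a=0\}}\bar\pi$ has reduced form $\bar\rho$ and belongs to $\Pi$. So the conditionals of $\pi$ form a $\rho$-selection. \qed

\subsection{Proof of Theorem~\ref{thm:reduction}}\label{pf:reduction}

($1\Rightarrow2$) Let $\eta=\sum_ja_j\sigma_j$ and $\rho^\eta=\rho^\pi$, with $\pi,\sigma_j\in\Pi$. We make two approximations in norm. First, replacing $\eta$ by $\pi$ on $\{\max_ja_j>n\}$ lets us assume that the coefficients are bounded. Second, we mix both $\eta$ and $\pi$ with a small amount of the average of $\pi$ and the $\sigma_j$. This lets us assume that $\pi$ and all $\sigma_j$ are bounded by a multiple of $\eta$. Also, $\eta$ is bounded by a multiple of a member of $\Pi$.

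Take $\tau\in\Pi$ with $\eta\ll\tau$ and $r=d\eta/d\tau\in L^2(\tau)$. The densities $s=d\pi/d\tau$ and $s_j=d\sigma_j/d\tau$ are square integrable, so $s-1$ and $s_j-1$ lie in $T$. Since $Er=Es$, Lemma~\ref{lem:fiber} gives
\[
r-1=E(s-1)+\sum_ja_j(s_j-Es_j)\in T.
\]
By Lemma~\ref{lem:member}, $\eta\in\Pi$. Thus $\Pi$ is $\Phi$-rectangular.

By measurable selection, any selection of posteriors from $R$ is almost surely the reduced form of a selection of posteriors from $\Pi$. Averaging shows that $R$ is plausible.

($2\Rightarrow1$) Let $\eta\in\E_\mu[\bP_Y]$, where $\mu$ is the predictive distribution of a member of $\Pi$. By measurable selection, there is a Borel map $y\mapsto\sigma^y\in\Pi$ such that
\[
\eta=\int a(y,\cdot)\,\sigma^y\,\mu(dy),\qquad a(y,\phi)=\ell_y(\phi)/\sigma^y(\ell_y).
\]
Since $R$ is plausible, $\rho^\eta=\rho^\pi$ for some $\pi\in\Pi$.

Approximate $a$ in $L^1(\mu(dy)\rho^{\sigma^y}(d\phi))$ by nonnegative combinations of indicators of rectangles. Each $\int_B\sigma^y\mu(dy)$ is a multiple of a member of $\Pi$. For any $\epsilon>0$ we thus obtain a finite sum $\xi=\sum_ja_j\sigma_j$ with $a_j\ge0$, $\sigma_j\in\Pi$ and $\|\xi-\eta\|\le\epsilon$.

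Let $x$ and $p$ be the densities of $\rho^\xi$ and $\rho^\pi$ with respect to their sum. The measure
\[
\eta'=\min\{1,p/x\}\,\xi+(1-x/p)^+\pi
\]
has reduced form $\rho^\pi$, so it belongs to $\Pi$. Moreover, $\|\eta'-\xi\|\le\|\rho^\xi-\rho^\pi\|\le\epsilon$. Hence $\eta\in\Pi$.

Finally, suppose $\Pi$ is consistent and plausible. Given $\pi,\pi'\in\Pi$, take $\tau=(\pi+\pi')/2$. Consistency gives $\hat g=0$ for every generator of $T$. The span of $T$ is therefore an invariant subspace of $\ker K$, and $T\subseteq F$ by Lemma~\ref{lem:fiber}. Thus $\rho^\pi=\rho^\tau=\rho^{\pi'}$, and $\Pi$ is partially identified by Lemma~\ref{lem:rep}. The converse follows from Lemma~\ref{lem:rep}, since singletons are plausible. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:same}}\label{pf:main}

We need two lemmas on irreducibility. For a bounded function $b\ge0$ with $\tau(b)>0$, put
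\[
\tau_b(g)=\tau(bg)/\tau(b),\qquad D_bg=b\big(g-\tau_b(g)\big).
\]
The operator $D_b$ is self-adjoint on $H$, and $\langle D_bg,g\rangle=\min_c\tau(b(g-c)^2)$. Write $b\sim b'$ if $b$, $b'$ and $bb'$ are linearly independent in $L^2(\tau)$.

\begin{lemma}\label{lem:graph}
Let $\mathcal S$ be a family of such functions that is connected under $\sim$ and has at least one edge. Let $H=H_1\oplus H_2$ be an orthogonal decomposition preserved by every $D_b$, $b\in\mathcal S$. Then there is $j\in\{1,2\}$ with the following property: for each $g\in H_j$ there is a constant $c$ such that $\tau(w(g-c))=0$ for every product $w$ of one or more members of $\mathcal S$, repetitions allowed.
\end{lemma}
\begin{proof}
Fix an edge $b\sim b'$, and put $\alpha=\tau_{bb'}-\tau_b$ and $\alpha'=\tau_{bb'}-\tau_{b'}$. Expanding around the $\tau_{bb'}$-means gives
\[
\langle D_bg,D_{b'}h\rangle-\langle D_{b'}g,D_bh\rangle
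=\tau(bb')\big[\alpha(g)\alpha'(h)-\alpha'(g)\alpha(h)\big].
\]
The left side vanishes for $g\in H_1$ and $h\in H_2$. By linear independence, $(\alpha,\alpha')$ maps $H$ onto $\mathbb R^2$. If the images of $H_1$ and $H_2$ were both nonzero, the display would place them on one line. So for some $j$,
\[
\tau_b=\tau_{b'}=\tau_{bb'}\quad\text{on }H_j .
\]
Call $j$ the label of the edge.

Suppose first that all edges have label $j$. For $g\in H_j$, the number $c(g)=\tau_b(g)$ does not depend on $b\in\mathcal S$. We have $D_bg=b(g-c(g))\in H_j$. Evaluating $c$ at a neighbor of $b$ shows that $c(D_bg)=0$. By induction, $w(g-c(g))\in H_j$ for every product $w$, so this function has mean zero.

It remains to show that edges $b\sim b'$ and $b\sim b''$ have the same label. Apply the last paragraph to the single edge $b\sim b'$, with label $j$. By polynomial approximation, $\E_\tau[g\mid b,b']$ is constant on $\{b+b'>0\}$ for each $g\in H_j$. Thus $H_{3-j}$ contains every bounded mean-zero function of $(b,b')$ that vanishes off this set.

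Let $S=\{b>0\}$. If $b$ is not constant on $S$, then $\1_S(b-\E_\tau[b\mid S])$ is a nonzero function of this kind for both edges. Otherwise, linear independence forces $S'=\{b'>0\}\setminus S$ and $S''=\{b''>0\}\setminus S$ to have positive probability. The functions
\[
\frac{\1_S}{\tau(S)}-\frac{\1_{S'}}{\tau(S')}
\quad\text{and}\quad
\frac{\1_S}{\tau(S)}-\frac{\1_{S''}}{\tau(S'')}
\]
are of this kind for the respective edges, and their inner product is positive. In both cases the labels agree.
\end{proof}

\begin{lemma}\label{lem:irreducible}
If the likelihood is strictly positive and $\rho^\tau$ is not concentrated on two points, then $G=F^\perp$ is irreducible and $\dim G\ge2$.
\end{lemma}
\begin{proof}
The space $G$ consists of the mean-zero functions of $\phi$, so $\dim G\ge2$. We may work on $\Phi$, writing $\tau$ for $\rho^\tau$; then $G=H$ and $F=\{0\}$. Let $H_1$ be closed and invariant. By self-adjointness, so is $H_2=H_1^\perp$.

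\emph{Step 1: passing to bounded functions.} Take the centered indicators of a countable algebra generating the Borel sets. Let $V_i$ be the span of their projections onto $H_i$, and put $V=V_1\oplus V_2$. For almost every $y$ we have $\tau(\ell_y)<\infty$ and $V\subseteq L^2(\ell_y\tau)$. By \eqref{eq:forms} and countability, for almost every $y$ the spaces $V_1$ and $V_2$ are also orthogonal for the quadratic form
\[
Q_y(h)=\min_c\tau\big(\ell_y(h-c)^2\big).
\]
Let $Y_0$ be a set of full measure on which these statements hold. For $y\in Y_0$, put $b_y=\ell_y/(1+\ell_y)$. For $g\in H$,
\begin{align*}
\inf_{h\in V}\big\{\|g-h\|_2^2+Q_y(h)\big\}
&=\inf_{c\in\mathbb R,\ v\in V+\mathbb R}\tau\big((g-c-v)^2+\ell_yv^2\big)\\
&=\min_c\tau\big(b_y(g-c)^2\big)=\langle D_{b_y}g,g\rangle .
\end{align*}
The second equality uses the identity
\[
(x-v)^2+\ell_yv^2=b_yx^2+(1+\ell_y)\Big(v-\frac{x}{1+\ell_y}\Big)^2
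\]
and the density of $V+\mathbb R$ in $L^2((1+\ell_y)\tau)$. The first infimum is additive over the decomposition $H_1\oplus H_2$. Hence $D_{b_y}$ preserves both summands.

\emph{Step 2: the graph is connected.} We have $b_y\sim b_z$ exactly when $1$, $1/\ell_y$ and $1/\ell_z$ are linearly independent. Suppose there is no such pair in $Y_0$. Then there is a function $u$ such that each $1/\ell_y$, $y\in Y_0$, is almost surely affine in $u$.

Three independent draws from $\tau$ are distinct with positive probability. By Fubini's theorem, there are therefore distinct $\phi_1,\phi_2,\phi_3$ such that the vector $(1/\ell_y(\phi_i))_i$ is an affine function of $(u(\phi_i))_i$ for almost every $y$. After relabeling, there is $t\in[0,1]$ with
\[
\frac1{\ell_y(\phi_2)}=\frac t{\ell_y(\phi_1)}+\frac{1-t}{\ell_y(\phi_3)}\qquad\text{for almost every }y.
\]
A harmonic mean is at most the corresponding arithmetic mean, so $\ell_y(\phi_2)\le t\ell_y(\phi_1)+(1-t)\ell_y(\phi_3)$. Both sides integrate to one, so equality holds almost everywhere. This forces $t\in\{0,1\}$ or $\phi_1=\phi_3$. In each case two of the sampling distributions coincide, a contradiction.

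Let $\mathcal S$ consist of the nonconstant $b_y$ with $y\in Y_0$. Non-adjacency is an equivalence relation on $\mathcal S$, and we have shown that it has at least two classes. So $\mathcal S$ is connected.

\emph{Step 3: one summand is zero.} Take $j$ from Lemma~\ref{lem:graph} and let $g\in H_j$. Since $b_y>0$, using the powers of $b_y$ shows that $\E_\tau[g\mid b_y]$ is constant, hence zero. This also holds when $b_y$ is constant. Thus $\tau(\ell_yg)=0$ for almost every $y$, and $Kg=0$. As $H_j$ is invariant, Lemma~\ref{lem:fiber} gives $H_j\subseteq F=\{0\}$.
\end{proof}

\paragraph{Necessity} Let $\Pi$ be plausible. It is $\Phi$-rectangular by Theorem~\ref{thm:reduction}. If (i) or (iii) holds, $R$ has a dominating member, and Lemma~\ref{lem:rep} gives \eqref{eq:rep}.

Suppose neither holds. Choose $\sigma_1,\sigma_2\in\Pi$ with different reduced forms. By convexity, we can also choose $\sigma_3\in\Pi$ whose reduced form is not concentrated on two points. We claim that
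\begin{equation}\label{eq:reweight}
a\sigma_0\in\Pi\quad\text{for all }\sigma_0\in\Pi\text{ and bounded Borel }a:\Phi\to[0,\infty)\text{ with }\sigma_0(a)=1.
\end{equation}
For $0<\epsilon<1$, let $\eta=(1-\epsilon)a\sigma_0+\frac\epsilon4\sum_{j=0}^3\sigma_j$, and write it as $\sum_ja_j\sigma_j$. Take $\tau\in\Pi$ with $\eta\ll\tau$ and $r=d\eta/d\tau\in L^2(\tau)$. Each $s_j=d\sigma_j/d\tau$ is square integrable, and Lemma~\ref{lem:irreducible} applies to $\tau$.

By Lemma~\ref{lem:fiber}, $Es_1-1$ and $Es_2-1$ belong to $T\cap G$. They are distinct, so $G\subseteq T$ by Lemma~\ref{lem:algebra}(c). Therefore
\[
r-1=(Er-1)+\sum_ja_j(s_j-Es_j)\in T.
\]
Lemma~\ref{lem:member} gives $\eta\in\Pi$. Letting $\epsilon\downarrow0$ proves \eqref{eq:reweight}.

Take increasing finite partitions that generate the Borel sets of $\Phi$. By \eqref{eq:reweight}, conditioning $\sigma\in\Pi$ on a cell of positive probability gives a member of $\Pi$. Apply martingale convergence to a countable convergence-determining family of functions. It shows that $\sigma(\cdot\mid\phi)$ is almost surely a weak limit of these members, and hence lies in
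\[
\bP_\Phi(\phi):=\Pi\cap\Delta(\phi).
\]
Conversely, every mixture of selections of $\bP_\Phi$ lies in $\Pi$. This proves \eqref{eq:rep}.

The graph of $\bP_\Phi$ is closed in $\Delta(Y)\times\Delta(\Theta)$, so $S=\{\phi:\bP_\Phi(\phi)\ne\emptyset\}$ is analytic. By measurable selection, $\E_\rho[\bP_\Phi]$ is nonempty exactly when $\rho(S)=1$. This proves (ii).

\paragraph{Sufficiency} By Lemma~\ref{lem:rep} and Theorem~\ref{thm:reduction}, we need only show that $R$ is plausible. This is immediate in cases (i) and (ii).

In case (iii), identify $R$ with the closed interval $[p_-,p_+]$ of probabilities assigned to $\phi_1$ rather than $\phi_2$. The posterior probability of $\phi_1$ is at most its value $q(y)$ under $p_+$. Since $(q(y)-p_+)(\ell_y(\phi_1)-\ell_y(\phi_2))\ge0$, the function
\[
p\longmapsto\int q(y)\big[p\,\ell_y(\phi_1)+(1-p)\ell_y(\phi_2)\big]\,dy
\]
is nondecreasing. It equals $p_+$ at $p_+$. So every average of posteriors gives $\phi_1$ probability at most $p_+$. The lower bound is symmetric. \qed

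\paragraph{Proof of Corollary~\ref{cor:same}} The argument above shows that $\Pi$ is plausible exactly when it is $\Phi$-rectangular and satisfies (i), (iii) or \eqref{eq:reweight}. These conditions depend on the likelihood only through $\sigma(\varphi)$. Disjoint analytic sets can be separated by a Borel set \citep[Theorem 14.7]{Kechris}, so $\sigma(\varphi)$ consists of all Borel sets that are unions of identified sets. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{pf:finite}

For a full-support $\tau$, write $D_y=D_{\ell_y}$, so that $A_B=\int_BD_y\,dy$. A linear functional that annihilates every $A_B$ annihilates $D_y$ for almost every $y$. Since $H$ is finite dimensional, $D_y\in\Alg$ for almost every $y$. Whenever $\tau$ is fixed we discard the exceptional signals. This affects neither the clusters nor the three cases.

\paragraph{Step 1: the blocks partition $\Phi$} The support of an informative signal lies in one component, so components are clusters. This settles the disconnected case, in which all outer signals are uninformative.

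In the connected case, the maximal proper clusters cover $\Phi$ because singletons are clusters. Suppose two distinct ones, $C$ and $C'$, intersect. Their union is a cluster, so it equals $\Phi$. An informative signal is nonconstant on one of them, say $C$, and is therefore supported in $C$. It is then either supported in $C'$ or constant, and hence zero, on $C'$. So every informative signal is supported in one of $C\setminus C'$, $C\cap C'$ and $C'\setminus C$. This contradicts connectedness.

\paragraph{Step 2: plausibility implies \eqref{eq:product}} Fix a full-support $\tau\in R$. Let $V_j$ be the space of functions in $H$ that vanish off $C_j$, and let $P_j$ be its orthogonal projection. We show that $P_j$ is admissible.

In the disconnected case, note that $D_yg=0$ exactly when $g$ is constant on $S_y$. The common kernel of the $D_y$ with $y$ inner to $C_j$ thus consists of the functions constant on $C_j$. This is $V_j^\perp$, and Lemma~\ref{lem:algebra}(b) applies.

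In the connected case, the same lemma applies once we show that
\[
V_j=\bigcap_{y\text{ outer}}\ker\big(D_y-\ell_y(j)I\big).
\]
The inclusion $\subseteq$ is immediate. If it is strict, the right side contains some $g\ne0$ orthogonal to $V_j$, and so constant on $C_j$. Evaluating $\ell_y(g-\tau_y(g))=\ell_y(j)g$ on $C_j$ gives $\ell_y(j)\tau_y(g)=0$. There are then two possibilities for an outer signal. If $\ell_y(j)>0$, then $\ell_y=\ell_y(j)$ wherever $g\ne0$. If $\ell_y(j)=0$, then $g$ is constant on $S_y$.

Let $C$ be the union of $C_j$ and the blocks on which $g$ is not identically zero. Outer signals of the first kind are constant on $C$. Outer signals of the second kind, and all inner signals, are supported in $C$ or vanish on $C$. So $C$ is a cluster. It strictly contains $C_j$, because $g\notin V_j$, and hence $C=\Phi$. Every outer signal that is positive on $C_j$ is then uninformative, contradicting connectedness.

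The product $P_0=\prod_j(I-P_j)$, which is conditional expectation given the blocks, is also admissible. For full-support $\pi,\sigma_1,\dots,\sigma_k\in R$, let $\eta=\sum_j\pi(C_j)\sigma_j(\cdot\mid C_j)$. Then
\[
\frac{d\eta}{d\tau}-1=P_0\Big(\frac{d\pi}{d\tau}-1\Big)+\sum_j\frac{\pi(C_j)}{\sigma_j(C_j)}P_j\Big(\frac{d\sigma_j}{d\tau}-1\Big)\in T .
\]
Lemma~\ref{lem:member} gives $\eta\in R$. Let $R_0$ be the set of block marginals of $R$. Let $R_j$ be the closure of the convex set of conditionals on $C_j$ of its full-support members. These members are dense in $R$, so \eqref{eq:product} follows.

\paragraph{Step 3: separating the factors} Define the \emph{outer experiment} on $\{1,\dots,k\}$ by keeping the outer signals and merging the signals inner to $C_j$ into one signal that reveals $j$. Assume \eqref{eq:product}. We claim that $R$ is plausible if and only if $R_0$ is plausible in the outer experiment and each $R_j$ with $|C_j|\ge2$ is plausible in its inner experiment.

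Average a selection of posteriors under the predictive distribution of $\sum_jp_j\rho_j$. The block marginal of the result is an average of posteriors from $R_0$, and every such average arises in this way. The restriction of the result to $C_j$ is the sum of two terms. Outer signals contribute a nonnegative multiple of a member of $R_j$. Inner signals contribute $p_j\kappa_j\xi$, where $\xi$ can be any average of posteriors from $R_j$ under the inner predictive distribution of $\rho_j$. This proves sufficiency, and also the necessity of the condition on $R_0$.

Now suppose $R$ is plausible. Fix such a $\xi$, a full-support $p\in R_0$, and any $\rho\in R_j$. At signals not inner to $C_j$, select the posterior of the prior obtained by replacing $\rho_j$ with $\rho$. The average then has conditional $(1-\kappa_j)\rho+\kappa_j\xi$ on $C_j$, so this measure lies in $R_j$. Iterating in $\rho$ gives $\xi\in R_j$, because $\kappa_j>0$ and $R_j$ is closed.

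It remains to classify the plausible sets $R_0$. From now on we work in the outer experiment.

\paragraph{Step 4: case (a)} The signal reveals $j$ with a common probability $\kappa$ and is otherwise uninformative. Every average of posteriors has the form $\kappa p+(1-\kappa)p'$ with $p,p'\in R_0$. So every closed convex $R_0$ is plausible.

\paragraph{Step 5: case (b)} Put $f_s=1/(u-s)$ and $\lambda_y(s)=1/(\alpha_y+\beta_ys)>0$. For outer signals,
\begin{equation}\label{eq:eigen}
\ell_y\big(f_s+\beta_y\lambda_y(s)\big)=\lambda_y(s)f_s .
\end{equation}
If $p'(f_s)\ge0$, it follows that $p'_y(f_s)\ge-\beta_y\lambda_y(s)$. After a revealing signal, the posterior does not depend on the prior. So an average $\eta$ of posteriors of such priors, under the predictive distribution of $p$, satisfies
\[
\eta(f_s)\ge p(f_s)-\int_{\text{outer}}p\big(\ell_y(f_s+\beta_y\lambda_y(s))\big)\,dy
=p(f_s)\Big(1-\int_{\text{outer}}\lambda_y(s)\,dy\Big).
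\]
Write $s=tu_1+(1-t)u_k$. Convexity gives $\lambda_y(s)\le t\ell_y(1)+(1-t)\ell_y(k)$, so the last integral is at most one. Hence $\{p:p(f_s)\ge0\}$ is plausible. The same argument covers the reverse inequality. Nonempty intersections of plausible sets are plausible, which proves sufficiency.

Conversely, let $R_0$ be plausible. Let $\widehat R$ be the subset of the simplex defined by all inequalities in (b) that hold on $R_0$. Fix full-support $\eta\in\widehat R$ and $\tau\in R_0$. The function $s\mapsto\tau(f_s)$ has a root $s_i$ in each interval $(u_i,u_{i+1})$.

By connectedness, some outer signal has $\beta_y\ne0$. By \eqref{eq:eigen}, $D_yf_{s_i}=\lambda_y(s_i)f_{s_i}$, and these $k-1$ eigenvalues are distinct. So the $f_{s_i}$ form an orthogonal basis of $H$. The projection onto each is admissible by Lemma~\ref{lem:algebra}(b).

If $\eta(f_{s_i})\ne0$, the definition of $\widehat R$ provides $\sigma\in R_0$ such that $\sigma(f_{s_i})$ has the same strict sign. Projecting $d\sigma/d\tau-1$ shows that $\eta(f_{s_i})f_{s_i}\in T$. Therefore
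\[
\frac{d\eta}{d\tau}-1=\sum_i\frac{\eta(f_{s_i})}{\|f_{s_i}\|_2^2}\,f_{s_i}\in T .
\]
Lemma~\ref{lem:member} gives $\eta\in R_0$. Taking closures, $R_0=\widehat R$.

\paragraph{Step 6: case (c)} Singletons and the simplex are plausible. For the converse, note that $k\ge3$, since an experiment with two blocks is of censoring type. It suffices to show that $H$ is irreducible at every full-support $\tau$. Indeed, if $R_0$ is plausible and not a singleton, then $T\ne\{0\}$. Lemma~\ref{lem:algebra}(c) then gives $T=H$, and Lemma~\ref{lem:member} places every full-support prior in $R_0$.

A cluster of the outer experiment pulls back to a cluster of $\Phi$. By maximality of the blocks, the only clusters of the outer experiment are the singletons and the whole set.

Write $y\sim z$ for $\ell_y\sim\ell_z$. Then $y\not\sim z$ exactly when one of the following holds:
\begin{itemize}
\item $\ell_y$ is constant on $S_z$;
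\item $\ell_z$ is constant on $S_y$;
\item $y$ and $z$ are \emph{parallel}: $S_y=S_z$, and $1/\ell_y$ and $1/\ell_z$ are nonconstant and affinely related there.
\end{itemize}
To see this, consider a linear relation among $\ell_y$, $\ell_z$ and $\ell_y\ell_z$. If the supports differ, evaluate it at a point in only one support. If they agree, divide it by $\ell_y\ell_z$. The list also shows that parallel signals have the same neighbors.

Suppose the graph has no edge. By the list, the support of each outer signal is a cluster, and so it is the whole set. All informative outer signals are then parallel. Let $u=1/\ell_y$ for one of them. The level sets of $u$ are proper clusters, hence singletons. The experiment is thus of censoring type, a contradiction.

Let $\mathcal S$ be a component of the graph that contains an edge, and put $U=\bigcup_{y\in\mathcal S}S_y$. Divide $U$ into \emph{atoms}, the maximal sets on which every $\ell_y$, $y\in\mathcal S$, is constant. There are at least three atoms, by linear independence. We claim that $U$ and its atoms are clusters. Signals in $\mathcal S$ clearly meet the requirement, so take $x\notin\mathcal S$. It is neither adjacent nor parallel to any member of $\mathcal S$.

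Suppose $\ell_y$ is constant on $S_x$ for some $y\in\mathcal S$, and let $z\sim y$. If $\ell_z$ were nonconstant on $S_x$, then $\ell_x$ would be a positive constant on $S_z$. This would give $S_z\subseteq S_x$ and make $\ell_y$ constant on $S_z$, contradicting $z\sim y$. By connectedness, every member of $\mathcal S$ is therefore constant on $S_x$. So $S_x$ lies within one atom or outside $U$.

If instead no member of $\mathcal S$ is constant on $S_x$, then $\ell_x$ is constant on each $S_y$, $y\in\mathcal S$. Adjacent signals have overlapping supports, so $\ell_x$ is constant on $U$. This proves the claim.

It follows that $U$ is the whole set and its atoms are singletons. Products of the $\ell_y$, $y\in\mathcal S$, therefore span all functions on $\{1,\dots,k\}$. By Lemma~\ref{lem:graph}, every invariant orthogonal decomposition of $H$ has a summand consisting of constants, which must be $\{0\}$. Hence $H$ is irreducible. \qed

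\end{document}
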